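\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{Packet Replacement Can Make Age-of-Information Grow Exponentially for Incrementally Computed Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Letting a new packet replace a waiting one is a standard way to reduce \emph{age-of-information}. Its known guarantees assume that discarding a packet does not change the time needed for the next one, which is false for incremental computation. We study a channel followed by $n$ non-preemptive, work-conserving servers. A packet generated $x$ time units after the previously computed packet takes time $f(x)\xi$, where $f$ is positive, nondecreasing and concave, and the factors $\xi$ are i.i.d., non-constant and light-tailed with mean one. We prove that if $f$ has a positive asymptotic slope, replacement makes the average age at least exponential in $n$. This holds for every fixed buffer size and every causal generation policy, even with full feedback. If the slope is below one, periodic generation without replacement achieves age $O(n)$. For one-packet buffers, the minimum average age is $O(n)$ if and only if $f$ is bounded, and subexponential if and only if $f$ is sublinear. If in addition $f(x)=a+bx^\alpha$ with $0<\alpha<1$, and $\xi$ ranges over more than a factor of two, the minimum is $n^{(2-\alpha)/(2-2\alpha)+o(1)}$.
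\end{abstract}

\section{Introduction}
Age-of-information measures how old the newest update available to a monitor is \cite{kaul2012}. When updates are images or video, they must be computed before they are of use, and the computing time becomes part of the age. Gong, Kuang, Chen and Ma \cite{gong2019} found the average age of a zero-wait channel followed by an exponential server with a one-packet replacement buffer. They observed that replacement improves on first-come-first-served (FCFS) queuing, and asked about other generation policies and about multiple servers. In their model, a discarded packet costs nothing. However, many tasks, such as tracking an object or refreshing a database view, are \emph{incremental}: a server works on what has changed since the last packet it computed. Skipping a packet then makes the next computation longer. This paper asks whether replacement still keeps information fresh in a pipeline of such servers, and what the best generation policy can achieve.

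Replacement in a single queue was analyzed in \cite{costa2016}, and optimal generation with feedback in \cite{sun2017}. For networks, the closest result is due to Bedewy, Sun and Shroff \cite{bedewy2019}. When service times do not depend on the policy, they proved that last-generated-first-served scheduling is age-optimal among non-preemptive work-conserving policies. With a one-packet buffer, this discipline is replacement. In a line of preemptive exponential servers the age is additive \cite{yates2018}. Bufferless tandems and multi-step processing were studied in \cite{sinha2024,ramani2024}. Dependence between successive updates has been considered for a single hop, through differential encoding \cite{bhambay2017} and age-dependent processing times \cite{bastopcu2021}. In stream processing, the time to compute a batch is commonly modeled as a function of the interval it covers \cite{das2014}. We know of no earlier analysis of replacement in a long pipeline with such costs.

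We let the mean computing time be a concave function $f$ of the gap between consecutive computed packets. A constant $f$ gives the model of \cite{gong2019}. For non-preemptive, work-conserving servers with random, light-tailed computing times, we prove the following.
\begin{itemize}
\item If $f$ has a positive asymptotic slope, the age after $n$ servers is at least $e^{cn}$, however small the slope and the jitter are. No causal generation policy and no fixed buffer size avoids this (Theorem~\ref{thm:class}). For slope below one, FCFS with periodic generation has age $O(n)$ (Proposition~\ref{prop:fcfs}).
\item With one-packet buffers, the minimum age is $O(n)$ exactly when $f$ is bounded, and subexponential exactly when the slope is zero (Theorem~\ref{thm:class}).
\item With one-packet buffers, $f(x)=a+bx^\alpha$ and sufficiently wide jitter, such as exponential times, the minimum age has the exact exponent $(2-\alpha)/(2-2\alpha)$ for $0<\alpha<1$. Periodic generation attains it (Theorem~\ref{thm:exp}).
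\end{itemize}

The effect resembles bus bunching \cite{newell1964}, but the mechanism differs. A late bus slows down at once, whereas a packet slows down only when a buffer overflows. The main task is therefore to show that overflows keep occurring at every scale, whatever the source does. With one-packet buffers an overflow is a collision of three packets, and three-body coalescence is known in physics to be marginal in one dimension \cite{krapivsky1994}. We estimate its probability using the Brownian limit of queues in series \cite{glynn1991} and a harmonic function of Varadhan and Williams \cite{varadhan1985}.

\section{System Model}
A source generates packets at distinct times, finitely many in each bounded interval, and stamps each with its generation time. Stage $0$ is a lossless FCFS channel with i.i.d.\ exponential transmission times of mean $1/\lambda$. Stages $1,\dots,n$ are servers in series. Each is non-preemptive, never idles while it holds a packet, and serves in order of arrival. It has $B\ge1$ waiting places. If all are taken, an arriving packet \emph{replaces} the newest waiting packet. For $B=1$ this is the queue of \cite{gong2019}. At a server, a completion is handled before a simultaneous arrival.

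Initially the system is empty, and every stage is regarded as having computed a packet with stamp $0$. The \emph{span} of a packet is its stamp minus the stamp of the preceding packet that has not been discarded. A packet can be discarded only by its immediate successor, which then absorbs its span. Hence, when a computation starts, the span equals the gap to the last packet computed at that stage.

A packet of span $x$ takes time $f(x)\xi$ at a server. The function $f:[0,\infty)\to(0,\infty)$ is nondecreasing and concave. The factors $\xi>0$ are i.i.d.\ over packets and servers, independent of the channel, and satisfy
\begin{equation*}
E[\xi]=1,\quad \sigma^2:=\mathrm{Var}(\xi)>0,\quad E[e^{\theta\xi}]<\infty
\end{equation*}
for some $\theta>0$. The ratio $f(x)/x$ is nonincreasing, and we call
\begin{equation*}
\beta:=\lim_{x\to\infty}f(x)/x
\end{equation*}
the \emph{slope}. Theorem~\ref{thm:exp} also uses the condition
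\begin{equation}
\operatorname{ess\,sup}\xi>2\operatorname{ess\,inf}\xi, \label{eq:wide}
\end{equation}
which holds for exponential factors.

A \emph{generation policy} chooses the generation times causally. It may be randomized, depend on $n$, and observe the entire past of all stages. It learns about a service time only as that service runs. The \emph{zero-wait} policy generates a packet whenever the channel becomes free.

Let $\Delta(t)$ be $t$ minus the newest stamp released by stage $n$. The average age is
\begin{equation*}
\bar\Delta_n:=\limsup_{t\to\infty}\frac1t E\int_0^t\Delta(y)\,dy .
\end{equation*}
We write $\bar\Delta_n^*$ for its infimum over generation policies, and $\bar\Delta_n^{\rm zw}$ for its value under zero-wait. Constants may depend on $f$, $\lambda$, $B$ and the law of $\xi$, but not on $n$ or the policy.

For $u\ge0$, the \emph{carrier} of $u$ is the oldest undiscarded packet with stamp greater than $u$. Let $T_k(u)$ be the first time at which stage $k$ releases a stamp greater than $u$, and let $D_k(u):=T_k(u)-u$. Since $\Delta(y)$ is the length of $\{u\le y:T_n(u)>y\}$,
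\begin{equation}
\int_0^t\Delta(y)\,dy=\int_0^t\big(\min\{T_n(u),t\}-u\big)\,du. \label{eq:area}
\end{equation}
Let $m_k(u)$ and $\xi_k(u)$ be the span and the factor of the carrier computed at stage $k$. Then $m_k(u)$ is nondecreasing in $k$, and
\begin{equation}
T_k(u)\ge T_{k-1}(u)+f(m_k(u))\,\xi_k(u). \label{eq:step}
\end{equation}

\emph{Remark 1:} Concavity gives $f(x+y)<f(x)+f(y)$. Every replacement therefore reduces the expected work of the later stages, and the growth of age proved below is not caused by added work.

\emph{Remark 2:} A factor has no effect before its computation starts. Given the history $\mathcal F_\tau$ up to a stopping time $\tau$, the factors of computations not started before $\tau$ are thus i.i.d. In particular, if $u$ is known at $\tau$ and $T_k(u)\ge\tau$, then $\xi_{k+1}(u),\dots,\xi_n(u)$ are conditionally i.i.d.\ copies of $\xi$. This follows by conditioning at their successive starting times.

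\section{Calculation of Average Age}
We first bound the probability that a group of consecutive packets overflows a buffer. We then show that overflows force the spans to grow, derive upper bounds, and combine the results.

\subsection{Collision of Three Packets}
Until one of them is discarded, the packets behind the first member of a group keep their spans and move as in an FCFS tandem. This leads to an auxiliary model with packets $0,\dots,J-1$. We are given a deterministic nondecreasing sequence $t_0(k)$, initial times $t_0(0)\le\dots\le t_{J-1}(0)$, and means $s_i>0$. For $i,k\ge1$, set
\begin{equation}
t_i(k)=\max\{t_i(k-1),t_{i-1}(k)\}+s_i\xi_{i,k}, \label{eq:fcfs}
\end{equation}
with i.i.d.\ factors. An \emph{overflow} occurs at stage $k$ if
\begin{equation*}
t_{i+B+1}(k-1)<t_i(k)\quad\text{for some }i,
\end{equation*}
that is, if the stage would hold $B+2$ packets.

Iterating \eqref{eq:fcfs} gives the usual \emph{path formula} \cite{glynn1991}. Give cell $(l,a)$ the weight $s_l\xi_{l,a}$. For $i<j$ and $k\ge1$, the time $t_j(k)$ is the maximum of a starting value plus the weight of a monotone lattice path ending at $(j,k)$. A path starts either at a cell $(i+1,a)$ with value $t_i(a)$, or at a cell $(l,1)$, $i<l\le j$, with value $t_l(0)$.

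\begin{lemma}\label{lem:three}
Let $B=1$ and assume \eqref{eq:wide}. There is $r_1\ge2$, depending only on the law of $\xi$, such that for all $A\ge1$ and $\epsilon>0$ there is $C$ with the following property. Let $i\ge1$, $r\ge r_1$ and
\begin{equation*}
s_i\ge(1-1/r)s',\qquad s_{i+1},s_{i+2}\le s'.
\end{equation*}
Put $d(k):=t_{i+2}(k)-t_i(k)$. If $d(0)\le Ars'$, then an overflow occurs within $Cr^2$ stages with probability at least $r^{-\epsilon}/C$.
\end{lemma}

\begin{proof}
Take $s'=1$. We first show that $d$ shrinks by a large factor $Q$ with probability at least $Q^{-\epsilon}$.

By the path formula, $d(k)$ can only increase if packet $i$ advances by exactly $(1-1/r)\xi_{i,k}$ per stage, and both followers have mean $1$ and start $Ar$ behind it. In this comparison system put $t_i(0)=0$, take $k=\lfloor r^2t\rfloor$, subtract $k$ from the three departure times, and divide by $r$. By Donsker's theorem and the path formula, as $r\to\infty$ the result converges weakly on compact intervals to
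\begin{equation*}
y_0=W_0-t,\qquad y_j=A+W_j+L_j\quad(j=1,2).
\end{equation*}
The $W_j$ are independent Brownian motions of variance $\sigma^2$. The continuous nondecreasing process $L_j$ keeps $X_j:=y_j-y_{j-1}\ge0$ and grows only when $X_j=0$.

Let $\omega=e^{\mathrm i\pi/3}$ and $\zeta=X_1+\omega X_2$. Then $0\le\arg\zeta\le\pi/3$, and
\begin{equation*}
d\zeta=-dW_0+\bar\omega\,dW_1+\omega\,dW_2+dt+\bar\omega\,dL_1+\omega\,dL_2 .
\end{equation*}
Since $1+\bar\omega^2+\omega^2=0$, the martingale part is a planar Brownian motion, with variance $3\sigma^2/2$ per coordinate. As in \cite{varadhan1985}, consider the harmonic function
\begin{equation*}
\Phi=\mathrm{Re}\big(e^{\mathrm i\pi/6}\log\zeta\big)=\tfrac{\sqrt3}{2}\ln|\zeta|-\tfrac12\arg\zeta .
\end{equation*}
The boundary terms in It\^o's formula vanish, because $e^{\mathrm i\pi/6}\omega$ and $e^{\mathrm i\pi/6}\bar\omega/\omega$ are imaginary. Away from $\zeta=0$, the process $\Phi$ therefore has variance rate $3\sigma^2/(2|\zeta|^2)$ and drift of absolute value at most $1/|\zeta|$. Also,
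\begin{equation*}
e^{2\Phi/\sqrt3}\le|\zeta|\le2e^{2\Phi/\sqrt3}.
\end{equation*}
Define $\psi$ by $\psi'(x)=\exp(-3\sigma^{-2}e^{2x/\sqrt3})$. Then $\frac34\sigma^2\psi''(\Phi)+|\zeta|\psi'(\Phi)\le0$, so $\psi(\Phi)$ is a local supermartingale.

Let $\Phi_0=\frac{\sqrt3}2\ln A$ be the initial value, and stop when $\Phi$ leaves $(\Phi_0-\ln4Q,\Phi_0+1)$. This happens in finite time, since until then the drift is bounded and the variance rate is bounded below. By optional stopping and $\psi'\le1$, the exit is at the lower end with probability at least
\begin{equation*}
\frac{\psi(\Phi_0+1)-\psi(\Phi_0)}{1+\ln4Q}.
\end{equation*}
At that end, $y_2-y_0\le2|\zeta|<A/Q$. Fix $Q\ge2$ so large that the last display exceeds $Q^{-\epsilon}$. For some finite $t_Q$, the open event $\{\inf_{t\le t_Q}(y_2-y_0)<A/Q\}$ then also has probability above $Q^{-\epsilon}$. Hence there is $r_0$ such that, for $r\ge r_0$, the distance $d$ falls to at most $Ar/Q$ within $t_Qr^2$ stages with probability at least $Q^{-\epsilon}$.

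By \eqref{eq:wide}, there are $x_+>2x_->0$ with $\Pr(\xi\ge x_+)>0$ and $\Pr(\xi\le x_-)>0$. Choose $r_1\ge2$ with $(1-1/r_1)x_+>2x_-$, and take $r_0\ge Qr_1$. The hypothesis on $s_i$ remains true when $r$ is decreased. We can thus repeat the above step with $r,r/Q,\dots$ until the parameter lies in $[r_1,r_0)$. This takes at most $2t_Qr^2$ stages and succeeds with probability at least $r^{-\epsilon}$.

Now $d\le Ar_0$. Require the next factors of packet $i$ to be at least $x_+$, and those of its two followers to be at most $x_-$. By the path formula, $d\le2x_-$ after a bounded number of stages. Packet $i$ spends more than $2x_-$ at the following stage, which is an overflow. This last requirement has probability bounded away from zero.
\end{proof}

\subsection{Overflow in a Group of Packets}
Lemma~\ref{lem:three} needs a leader that is nearly as slow as its followers. A source could avoid this by choosing increasing spans. We therefore treat arbitrary means, assuming only that the front of the group does not run away.

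Call $(J,K,p)$ \emph{sufficient for} $R\ge1$ if $K\ge10^4(1+\sigma^2)R^2$, $p\in(0,1]$, and the following holds. Whenever, for some $s$,
\begin{equation}
\begin{gathered}
\max_{i\ge1}s_i\le s,\qquad t_{J-1}(0)-t_0(0)\le Rs,\\
t_0(K)-t_0(0)\ge\big(1-\tfrac1{8R}\big)sK,
\end{gathered}\label{eq:hyp}
\end{equation}
an overflow occurs in stages $1,\dots,2K$ with probability at least $p$. Enlarging $J$ preserves this property.

\begin{lemma}\label{lem:group}
(a) For every $B$ there is a single $J$ such that every $R\ge1$ has a sufficient triple $(J,K,p)$.

(b) Let $B=1$, assume \eqref{eq:wide}, and fix $\epsilon>0$. Every large $R$ has a sufficient triple with $J=O(\log R)$, $K=O(R^2)$ and $1/p=O(R^\epsilon)$.
\end{lemma}

\begin{proof}
Let $v=(1-\frac1{4R})s$. For any $i$, \eqref{eq:hyp} and $K>8R^2$ give
\begin{equation*}
t_i(K)-vK\ge t_0(K)-vK>t_{J-1}(0).
\end{equation*}
Let $\kappa=\kappa_i$ be the first maximizer of $t_i(k)-vk$ over $0\le k\le K$. Then $\kappa\ge1$, and for all $a\le\kappa$ and all $l$,
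\begin{equation}
t_i(a)\le t_i(\kappa)-v(\kappa-a),\quad t_l(0)<t_i(\kappa)-v\kappa. \label{eq:record}
\end{equation}
The index $\kappa_i$ is independent of the factors of the packets behind $i$. Put $\epsilon_0=1/(4B+4)$.

\emph{1) Fast followers.} Suppose $s_1,\dots,s_{B+1}\le\epsilon_0s$. The sums $w_k=\sum_{l=1}^{B+1}s_l\xi_{l,k}$ are i.i.d.\ with mean at most $v/2$. Take $\kappa=\kappa_0$. The running averages of nonnegative i.i.d.\ variables reach $v$ with probability at most their mean divided by $v$. So with probability at least $1/2$,
\begin{equation*}
w_a+\dots+w_{\kappa-1}<v(\kappa-a)\quad\text{for all }1\le a<\kappa .
\end{equation*}
The path formula and \eqref{eq:record} then give $t_{B+1}(\kappa-1)<t_0(\kappa)$, which is an overflow. From now on, assume that one of $s_1,\dots,s_{B+1}$ exceeds $\epsilon_0s$.

\emph{2) Proof of (a).} Since $\sigma>0$, there are $x_+>x_->0$ with $\Pr(\xi\ge x_+)>0$ and $\Pr(\xi\le x_-)>0$. Fix $1<\eta<x_+/x_-$ and an integer $N$ with
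\begin{equation}
(x_+/x_-)^N>1+\eta J_0,\qquad J_0:=(B+1)N. \label{eq:N}
\end{equation}
Start at a packet among $1,\dots,B+1$ whose mean exceeds $\epsilon_0s$. If one of the next $J_0$ packets has a mean more than $\eta$ times larger, move to it, and repeat. There are at most $\log_\eta(1/\epsilon_0)$ moves. For a $J$ that does not depend on $R$, we thus find $i\ge1$ with $s_i\ge\epsilon_0s$ and $s_j\le\eta s_i$ for $i<j\le i+J_0$.

Let $k=\lceil R/(\epsilon_0(x_+-\eta x_-))\rceil$ and take $K\ge k$. At stages $1,\dots,k$, require the factors of $i$ to be at least $x_+$, and those of its $J_0$ followers to be at most $x_-$. At stage $k+1$, require the factors of all these packets to be at least $x_+$. The probability of this event has a positive lower bound that does not depend on the data in \eqref{eq:hyp}.

Write $\Sigma_j=s_i+\dots+s_j$. In a path to $(j,k)$, the first cells of the packets visited weigh at most $x_-\Sigma_j$ in total. Every other cell advances one stage and weighs at most $\eta x_-s_i$, whereas $t_i$ gains at least $x_+s_i$ per stage. The choice of $k$ absorbs the initial lag $Rs$. Therefore, for $i\le j\le i+J_0$,
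\begin{equation*}
t_j(k)\le t_i(k)+x_-\Sigma_j,\quad t_j(k+1)\ge t_i(k)+x_+\Sigma_j .
\end{equation*}
Without an overflow at stage $k+1$, we would have $x_-\Sigma_{j+B+1}\ge x_+\Sigma_j$ for $i\le j\le i+J_0-B-1$. Since $\Sigma_{i+J_0}\le(1+\eta J_0)\Sigma_i$, this contradicts \eqref{eq:N}.

\emph{3) Proof of (b).} Here $\epsilon_0=1/8$. Use Lemma~\ref{lem:three} with $A=8+288\sigma^2$, and take $R\ge r_1$ and $K\ge CR^2$. Choose $j_0\in\{1,2\}$ with $s_{j_0}>s/8$. Let $j_{l+1}$ be whichever of $j_l+1,j_l+2$ has the larger mean, and put
\begin{equation*}
z_l=s_{j_l},\qquad \delta_l=1-z_l/z_{l+1}.
\end{equation*}
Follow this chain for $\lceil r_1\ln8+\log_2R\rceil+4$ steps, which needs $J=O(\log R)$.

Suppose some $\delta_l\le1/R$, and take the first such $l$. Then $z_l>s/8$. Lemma~\ref{lem:three} applies at once, with $i=j_l$, $r=R$ and $s'=\max\{z_l,z_{l+1}\}$.

Otherwise all $\delta_l>1/R$. Since $s/8<z_l\le s$, we have $\sum_l\delta_l\le\ln8$. Hence one of the first $\lceil r_1\ln8\rceil$ values is at most $1/r_1$. From there, $\delta_l$ cannot halve more than $\log_2R$ times in a row. So some $l$ satisfies
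\begin{equation*}
\delta_l\le1/r_1,\qquad\delta_{l+1}\ge\delta_l/2 .
\end{equation*}
Put $i=j_l$, $r=1/\delta_l<R$ and $s'=z_{l+1}$. The means of packets $i,i+1,i+2$ satisfy the hypothesis of Lemma~\ref{lem:three}. Moreover $s'\le(1-\frac1{2r})s$, so $v-s'\ge s'/(4r)$.

It remains to bring these three packets close together. Let $Y_j$ and $Y'_j$ be the sums of $\xi-1$ for packets $i+1$ and $i+2$ over the $j$ stages ending at $\kappa=\kappa_i$. Given $\kappa$, these are centered random walks. By the path formula and \eqref{eq:record}, $d(\kappa)$ is at most
\begin{equation*}
\max_{1\le a\le j\le\kappa}\big\{s'(j+1+Y_j-Y_{a-1}+Y'_a)-v(j-1)\big\}.
\end{equation*}
The Dubins--Savage inequality \cite{dubins1965} states that a centered walk with step variance $\sigma^2$ ever reaches the line $x+\gamma j$ with probability at most $(1+x\gamma/\sigma^2)^{-1}$. Apply it to $\pm Y$ and $\pm Y'$ with $x=96\sigma^2r$ and $\gamma=1/(12r)$. With probability at least $1/2$, none of the four walks reaches the line, and then
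\begin{equation*}
d(\kappa)\le(3+3x)s'\le Ars'.
\end{equation*}
The first $k$ with $d(k)\le Ars'$ is a stopping time in the stage index, and it is at most $K$ with probability at least $1/2$. Applying Lemma~\ref{lem:three} from that stage completes the proof.
\end{proof}

\subsection{Growth of the Spans}
We return to the real system. A source can separate a few packets, but it cannot separate most of them, because in the long run every stage releases one unit of span per unit of time.

\begin{lemma}\label{lem:growth}
Let $H\ge1$ be a power of two, and let $(J,K,p)$ be sufficient for $R$, where
\begin{equation*}
J\ge\max\Big\{3,\frac{f(1)}{f(0)}\Big\},\quad R\ge200J\max\Big\{1,\frac H{f(H)}\Big\}.
\end{equation*}
Put $\Lambda=\ln((B+1)K)$. If
\begin{equation}
n\ge70JK\Lambda\log_2(2H)/p, \label{eq:depth}
\end{equation}
then every generation policy has $\bar\Delta_n\ge\frac n{40}f\big(\frac H{2J}\big)$.
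\end{lemma}

\begin{proof}
We may assume $\bar\Delta_n<\infty$. Then almost surely the source never stops, and all $T_k(u)$ are finite. Let $t$ be large, and let $u$ be uniform on $[0,t]$ and independent of the system. We include $u$ in the history on which we condition. If $T_n(t+H)>2t$, then $\int_0^{2t}\Delta\ge(t-H)^2/2$. Hence, as $t\to\infty$,
\begin{equation}
\Pr\big(T_n(t+H)\le2t\big)=1-o(1). \label{eq:horizon}
\end{equation}

\emph{1) A potential.} Let $Z_k(h)$ count the packets with stamps in $(u,u+h]$ that stage $k$ releases. It is nonincreasing in $k$. Call stage $k$ \emph{crowded} if $Z_k(H)\ge J$. Its \emph{level} is then the least integer $\ell\ge0$ with $Z_k(2^\ell)\ge J$, and we set
\begin{equation*}
\Psi_k=\Lambda\ell-\min\{\ln Z_k(2^\ell),\Lambda\}.
\end{equation*}
Otherwise the level is $\infty$ and $\Psi_k=\Lambda\log_2H$. The sequence $\Psi_k$ is nondecreasing and stays in an interval of length $\Lambda\log_2(2H)$. It gains at least $\ln J>1$ whenever the level changes.

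Fix $k_0$ and put $k_j=k_0+jK$, with $k_3\le n$. We claim that if $k_0$ is crowded with probability at least $1/2$, then
\begin{equation}
E[\Psi_{k_3}-\Psi_{k_0}]\ge p/(10J). \label{eq:gain}
\end{equation}

\emph{2) Nearby stamps stay close in time.} Let $\mathcal T$ be the event that
\begin{equation*}
T_k(u+h)-T_k(u)\le100h
\end{equation*}
for all $0<h\le H$ and $k\in\{k_0,k_1,k_2\}$. Each $T_k$ is nondecreasing. By the one-sided maximal inequality (the rising sun lemma), the points of $[0,t]$ at which the bound fails for a given $k$ have measure at most $T_k(t+H)/100$. With \eqref{eq:horizon}, this gives $\Pr(\mathcal T^c)\le0.07$ for large $t$.

\emph{3) Nearby stamps occupy few stages.} If $k_0$ is crowded with level $\ell$, put $h=2^\ell$ and $\tau=T_{k_0}(u+h)$. Otherwise put $\tau=\infty$. Then $\tau$ is a stopping time, and the event $\mathcal G=\{T_{k_1}(u)>\tau\}$ belongs to $\mathcal F_\tau$.

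Suppose $k_0$ is crowded. Among the first $J$ packets after $u$ that it releases, one has a span $m$ with
\begin{equation}
f(m)\ge f(h)/(2J)\ge100h/R. \label{eq:big}
\end{equation}
For $\ell\ge1$, the first inequality holds because these spans sum to more than $h/2$ and $f$ is concave. For $\ell=0$, it follows from $f(0)\ge f(1)/J$. The second follows from $h/f(h)\le H/f(H)$.

Follow each of these $J$ packets, or whichever packet absorbs it, through stages $k_0+1,\dots,k_1$. By Remark~2 and Chebyshev's inequality, all $J$ sums of factors are at least $K/2$, except with probability $4\sigma^2J/K\le0.001$. In that case \eqref{eq:step}, \eqref{eq:big} and $K>4R$ give
\begin{equation*}
T_{k_1}(u+h)>T_{k_0}(u)+200h .
\end{equation*}
On $\mathcal T$ this implies $T_{k_1}(u)>T_{k_0}(u)+100h\ge\tau$. Therefore $\Pr(\mathcal G\cap\mathcal T)\ge0.429$.

\emph{4) Replacements occur.} Condition on $\mathcal F_\tau$ and suppose $\mathcal G$ holds. Let $Z'$ be the number of packets with stamps in $(u,u+h]$ that are undiscarded at time $\tau$. They all lie in stages $k_0+1,\dots,k_1$, so
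\begin{equation}
Z'\le\min\{Z_{k_0}(h),(B+1)K\}. \label{eq:Z}
\end{equation}
Among the carriers at time $\tau$ of the points of $[u,u+h)$, take one with the largest span. Let $s$ be its mean computing time, and let $u'\in[u,u+h)$ be a point that it carries. Spans only grow, so \eqref{eq:big} gives $100h\le Rs$. Define
\begin{equation*}
\mathcal N=\Big\{\textstyle\sum_{k_1<k\le k_2}\xi_k(u')\ge\big(1-\frac1{16R}\big)K\Big\}.
\end{equation*}
Its complement has conditional probability at most $256\sigma^2R^2/K\le0.026$. Hence
\begin{equation}
\Pr(\mathcal G\cap\mathcal T\cap\mathcal N)\ge0.4. \label{eq:good}
\end{equation}

Form $\lfloor Z'/J\rfloor$ disjoint groups of $J$ consecutive packets among the $Z'$. Fix a group, and let $\mathcal M$ be the event that one of its packets is discarded at a stage up to $k_3$.

Define a virtual evolution of the group from time $\tau$, with the same factors. Its first packet moves as it would if all later packets were deleted. The others follow in FCFS order, with their present spans and unlimited buffers. Let $t_i(k)$ be the virtual departure times from stage $k_1+k$. They obey \eqref{eq:fcfs}. By Remark~2, the factors in \eqref{eq:fcfs} are independent of the data $t_0(\cdot)$, $t_i(0)$ and $s_i$.

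Later packets can influence the group only by replacing one of its members. So on $\mathcal M^c$ the real and virtual evolutions agree through stage $k_3$, whatever the source does. This has two consequences. First, a virtual overflow within $2K$ stages implies $\mathcal M$. Second, \eqref{eq:hyp} holds on $\mathcal T\cap\mathcal N\cap\mathcal M^c$. Indeed, on that event the departure times of the group from $k_1$, together with $T_{k_1}(u')$, lie in an interval of length $100h\le Rs$. The same is true at $k_2$, so
\begin{equation*}
t_0(K)-t_0(0)\ge\big(1-\tfrac1{16R}\big)sK-2Rs\ge\big(1-\tfrac1{8R}\big)sK .
\end{equation*}
Write $P_\tau$ for probability given $\mathcal F_\tau$. Condition \eqref{eq:hyp} concerns only the data, so sufficiency gives
\begin{equation*}
P_\tau(\mathcal M)\ge p\big(P_\tau(\mathcal T\cap\mathcal N)-P_\tau(\mathcal M)\big).
\end{equation*}
Thus $P_\tau(\mathcal M)\ge\frac p2P_\tau(\mathcal T\cap\mathcal N)$.

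If $Z'<J$, the level changes and $\Psi$ gains at least $1$. Otherwise there are at least $Z'/(2J)$ groups. If $V$ of them lose a packet, then either the level changes, or by \eqref{eq:Z} the gain is at least $\ln(Z'/(Z'-V))$. Either way the gain is at least $V/Z'$. On $\mathcal G$, we therefore have
\begin{equation*}
E[\Psi_{k_3}-\Psi_{k_0}\mid\mathcal F_\tau]\ge\frac p{4J}P_\tau(\mathcal T\cap\mathcal N).
\end{equation*}
With \eqref{eq:good}, this proves \eqref{eq:gain}.

\emph{5) From spans to age.} Apply the claim with $k_0=0,3K,6K,\dots$. Since $\Psi$ has bounded range, \eqref{eq:gain} can hold at most $10J\Lambda\log_2(2H)/p$ times. By \eqref{eq:depth}, some stage $k\le n/2$ is crowded with probability less than $1/2$.

When $k$ is not crowded, its stamps cut $(u,u+H]$ into at most $J$ pieces. At least half of the length then lies in pieces of length at least $H/(2J)$. Averaging over $u$ gives
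\begin{equation*}
\Pr\big(m_k(u)\ge H/(2J)\big)\ge1/4-o(1).
\end{equation*}
The factors $\xi_l(u)$, $k<l\le n$, sum to at least $n/4$, except with probability $8\sigma^2/n<0.01$. By \eqref{eq:step} and \eqref{eq:horizon}, with probability at least $1/5$ we have both $D_n(u)\ge\frac n4f(\frac H{2J})$ and $T_n(u)\le2t$. Now apply \eqref{eq:area} on $[0,2t]$.
\end{proof}

\subsection{Zero-Wait and Periodic Generation}
In this subsection $B=1$, and the source is either zero-wait or periodic with period $M\ge\max\{1,2/\lambda\}$. In the periodic case the channel is a $D/M/1$ queue with load at most $1/2$. Each moment of its packet delays is therefore bounded, uniformly over packets and over $M$.

Stop the source after its first packet with a stamp $t'\ge t$. This does not change the age on $[0,t]$, and by \eqref{eq:area}, $\int_0^t\Delta\le\int_0^{t'}D_n$. Write $\langle X\rangle=E[X]/E[t']$, and let $N$ be the number of packets. As $t\to\infty$, $E[t']/t\to1$ and $\langle N\rangle$ is bounded. Integrals below are over $[0,t')$, and all the moments used are finite for fixed $t$.

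Fix a stage $k$. Let $m_j$ and $S_j$ be the span and the computing time of its $j$-th computed packet, with $S_0=0$. Let $I_j$ be the interval of length $m_j$ that this packet carries. For $u\in I_j$, its computation starts by time $T_{k-1}(u)+S_{j-1}$, and not before its generation time $\sup I_j$. Hence
\begin{align}
D_k(u)&\le D_{k-1}(u)+S_{j-1}+S_j, \label{eq:up1}\\
D_{k-1}(u)&\ge(\sup I_j-u-S_{j-1})^+ . \label{eq:up2}
\end{align}

\begin{lemma}\label{lem:upper}
Let $B=1$.

(a) If $f(x)\le a+bx$ and $q:=b\sqrt{1+\sigma^2}\in(0,1)$, then $\bar\Delta_n^{\rm zw}=O\big((1+5q/(1-q)^2)^n\big)$.

(b) If $f$ is bounded, then $\bar\Delta_n^{\rm zw}=O(n)$.

(c) Let $f(x)=a+bx^\alpha$ with $0<\alpha<1$. For large $t$, $\langle\int D_n^2\rangle^{1/2}$ is $O(n^{1/(1-\alpha)})$ under zero-wait, and $O(M+n^{1/(1-\alpha)})$ under period $M$.
\end{lemma}

\begin{proof}
(a) Put $x_k=\langle\int D_k\rangle$, $U=\langle\sum m_j^2\rangle^{1/2}$ and $V=\langle\sum S_j^2\rangle^{1/2}$. Integrating \eqref{eq:up2} gives $\langle\sum((m_j-S_{j-1})^+)^2\rangle\le2x_{k-1}$. By Minkowski's inequality and Remark~2,
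\begin{equation*}
U\le\sqrt{2x_{k-1}}+V,\qquad V\le qU+C .
\end{equation*}
Then \eqref{eq:up1} and the Cauchy--Schwarz inequality give
\begin{equation*}
x_k\le x_{k-1}+2UV\le\Big(1+\frac{5q}{(1-q)^2}\Big)x_{k-1}+C'.
\end{equation*}
Since $x_0$ is bounded, the claim follows.

(b) Let $F=\sup f$ and condition on the input of stage $k$, which is independent of the factors of that stage. Every computation lasts at least $f(0)\xi$, so the expected number of starts in any unit interval is bounded. The expected residual computing time at $T_{k-1}(u)$ is then at most $C\sum_{i\ge0}E[(F\xi-i)^+]<\infty$. Each stage thus adds a bounded amount to $E[D_n(u)]$.

(c) Now put $x_k=\langle\int D_k^2\rangle^{1/2}$. Use \eqref{eq:up1}, the inequality $mS^2\le m^{1+2\alpha}+S^{2+1/\alpha}$, and Remark~2 to get
\begin{equation*}
x_k\le x_{k-1}+C\big(1+\big\langle\textstyle\sum m_j^{1+2\alpha}\big\rangle\big)^{1/2}.
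\end{equation*}
Since $D_k(u)\ge\sup I_j-u$, we have $\langle\sum m_j^3\rangle\le3x_k^2$. Since $\langle\sum m_j\rangle=1$, Jensen's inequality gives $\langle\sum m_j^{1+2\alpha}\rangle\le(3x_k^2)^\alpha$. The $x_k$ are nondecreasing, so $x_n\le x_0+C'n(1+x_n^\alpha)$. Finally, $x_0$ is $O(1)$ under zero-wait and $O(M)$ under period $M$.
\end{proof}

A long period makes collisions rare. Since one replacement can trigger many others, we must also show that the pipeline recovers.

\begin{lemma}\label{lem:periodic}
Let $B=1$, $f(x)=a+bx^\alpha$ with $0<\alpha<1$, and $\epsilon>0$. The period $M=n^{1/(2-2\alpha)+\epsilon}$ gives $\bar\Delta_n\le nf(M)+2M+O(1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $s=f(M)$, so that $s\le M/8$ for large $n$. Packet $j$ has stamp $jM$, channel delay $d_j$ and factors $\xi_{j,k}$. Call it \emph{good} if
\begin{equation*}
\Big|d_j+s\sum_{l=1}^k(\xi_{j,l}-1)\Big|\le M/8\quad\text{for }0\le k\le n .
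\end{equation*}
We have $s\sqrt n/M=O(n^{-(1-\alpha)\epsilon})$. Doob's inequality with high moments shows that the probability of not being good decays faster than every power of $n$. A good packet has $s\xi_{j,k}\le3M/8$ for all $k$.

Let $x\ge1$ be the polynomial bound of Lemma~\ref{lem:upper}(c), and put $W=nx^4$ and $w=\lceil2W\rceil+1$. Call packet $j$ \emph{late} if $T_n((j-1)M)>jM+W$. By Markov's inequality, the expected fraction of late packets is at most $x^2/W^2$. Call a packet \emph{regular at} $k$ if each of the stages $1,\dots,k$ computes it on arrival, with span $M$. Every packet is regular at $0$.

Suppose packets $i=j-w,\dots,j$ are good, not late, and regular at $k-1$. We show that $j$ is regular at $k$. Each such packet $l$ reaches stage $k$ within $M/8$ of $lM+(k-1)s$. The stage releases packet $i$, or a packet that has absorbed it, within $W$ of the arrival of $i$. Any later computation started before $j$ arrives is of a good packet. If its span is $gM$, it lasts at most $3gM/8$, and these integers $g$ sum to at most $w$. If none of $i+1,\dots,j$ found the stage empty, we would get
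\begin{equation*}
wM-M/4\le W+3wM/8,
\end{equation*}
which is false. So one of them finds the stage empty. It has span $M$ and finishes before the next one arrives. The same then holds for each packet up to $j$, so $j$ is regular at $k$.

By induction, $j$ is regular at $n$ whenever $j-nw,\dots,j$ are all good and not late. As $t\to\infty$, the expected fraction of packets that are not regular at $n$ is at most
\begin{equation*}
(nw+1)\big(\sup_j\Pr(j\text{ not good})+x^2/W^2\big)=O(x^{-2}).
\end{equation*}
The same bound covers packets that are not good. By the Cauchy--Schwarz inequality, the intervals $[(j-1)M,jM)$ of all these packets contribute $O(1)$ to $\langle\int D_n\rangle$. On the other intervals, $D_n\le ns+2M$.
\end{proof}

\subsection{Average Age-of-Information}
We now combine the bounds. Both theorems refer to the model of Section~II.

\begin{theorem}\label{thm:class}
(a) If $\beta>0$, then for every fixed $B$ there is $c>0$ such that
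\begin{equation*}
\bar\Delta_n^*\ge e^{cn}\quad\text{for all large }n .
\end{equation*}
If also $B=1$ and $\beta^2(1+\sigma^2)<1$, then both $\bar\Delta_n^*$ and $\bar\Delta_n^{\rm zw}$ are $e^{\Theta(n)}$.

(b) If $\beta=0$ and $f$ is unbounded, then $\bar\Delta_n^*/n\to\infty$ for every fixed $B$. For $B=1$, $\bar\Delta_n^*\le\bar\Delta_n^{\rm zw}=e^{o(n)}$.

(c) If $f$ is bounded and $B=1$, then $\bar\Delta_n^*\le\bar\Delta_n^{\rm zw}=O(n)$.
\end{theorem}

\begin{proof}
Take $J$ from Lemma~\ref{lem:group}(a), enlarged as Lemma~\ref{lem:growth} requires. It does not depend on $H$.

If $\beta>0$, then $H/f(H)\le1/\beta$, so one choice of $R$, $K$ and $p$ works for all $H$. Condition \eqref{eq:depth} allows $H=2^{\lfloor c'n\rfloor}$ for some $c'>0$. Lemma~\ref{lem:growth} then gives $\bar\Delta_n^*\ge n\beta H/(80J)$.

If $f$ is unbounded, fix $H$ and let $n\to\infty$. This gives $\liminf\bar\Delta_n^*/n\ge f(H/(2J))/40$, and $H$ is arbitrary.

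For every $b>\beta$ there is $a$ with $f(x)\le a+bx$. Lemma~\ref{lem:upper}(a) thus gives the upper bounds in (a) and (b), where in (b) we let $b\downarrow0$. Part (c) is Lemma~\ref{lem:upper}(b).
\end{proof}

\begin{theorem}\label{thm:exp}
Let $B=1$ and $f(x)=a+bx^\alpha$ with $a,b>0$ and $0<\alpha<1$. Assume \eqref{eq:wide}. Then
\begin{equation*}
\lim_{n\to\infty}\frac{\ln\bar\Delta_n^*}{\ln n}=\frac{2-\alpha}{2-2\alpha}.
\end{equation*}
Periodic generation with a suitable period attains this exponent without feedback. Moreover, $\bar\Delta_n^{\rm zw}=O(n^{1/(1-\alpha)})$.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and put $L=H/f(H)=\Theta(H^{1-\alpha})$ and $R=L^{1+\epsilon}$. For large $H$, the triple of Lemma~\ref{lem:group}(b) can be used in Lemma~\ref{lem:growth}, because $J=O(\log R)$. The right side of \eqref{eq:depth} is at most $L^{(1+\epsilon)(2+\epsilon)+o(1)}$. We may therefore take $H=n^{1/(2-2\alpha)-O(\epsilon)}$, which gives
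\begin{equation*}
\bar\Delta_n^*\ge n^{1+\alpha/(2-2\alpha)-O(\epsilon)}.
\end{equation*}
Lemma~\ref{lem:periodic} gives the upper bound $n^{1+\alpha/(2-2\alpha)+O(\epsilon)}$. Let $\epsilon\downarrow0$. The bound for zero-wait follows from Lemma~\ref{lem:upper}(c).
\end{proof}

\section{Comparison with FCFS}
As in \cite{gong2019}, the benchmark is the same system with unlimited FCFS buffers, in which every packet is computed. The following estimate is standard.

\begin{proposition}\label{prop:fcfs}
Let $\beta<1$, and fix $M$ with $M>\max\{f(M),1/\lambda\}$. With period $M$ and unlimited FCFS buffers, $\bar\Delta_n=O(n)$.
\end{proposition}

\begin{proof}
All spans equal $M$. For small $\theta>0$,
\begin{equation*}
\varphi:=\max\big\{E[e^{\theta f(M)\xi}],\lambda/(\lambda-\theta)\big\}<e^{\theta M}.
\end{equation*}
The total delay $Y$ of a packet is the maximum, over paths that start $l\ge0$ packets earlier, of the path weight minus $lM$. There are $\binom{l+n}n$ such paths, each with $l+n+1$ cells. Hence
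\begin{align*}
E[e^{\theta Y}]&\le\sum_{l\ge0}\binom{l+n}n\varphi^{l+n+1}e^{-\theta Ml}\\
&=\Big(\frac{\varphi}{1-\varphi e^{-\theta M}}\Big)^{n+1}.
\end{align*}
So $E[Y]=O(n)$ uniformly over packets. Since $D_n(u)\le M+Y$ for the carrier of $u$, the claim follows from \eqref{eq:area}.
\end{proof}

The lower bounds of Section~III apply to this same periodic source. For $0<\beta<1$, turning on replacement thus changes the age from linear to at least exponential in $n$, although it reduces the work. With exponential factors and one-packet buffers, the best exponent under replacement is $3/2$ for $\alpha=1/2$ and $2$ for $\alpha=2/3$, against $1$ for FCFS.

The reason is that an FCFS backlog can drain, whereas a merged span is never split again. It slows every later stage and enlarges the timing fluctuations there, which causes further merging. These statements concern long pipelines, and the constant $c$ may be small. They are consistent with the benefit found in \cite{gong2019} for one server and constant $f$.

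\section{Conclusion and Future Work}
We have classified the growth of age in pipelines of non-preemptive, work-conserving servers with concave incremental costs and random, light-tailed computing times. With one-packet replacement buffers, linear age is achievable exactly when the mean computing time is bounded in the span. A positive slope forces exponential growth for every fixed buffer size and every causal source. For one-packet buffers and power-law costs under \eqref{eq:wide}, the best exponent is $(2-\alpha)/(2-2\alpha)$, and feedback to the source does not improve it.

Three questions remain open. We have not determined the exponential rate in Theorem~\ref{thm:class}(a). For the zero-wait source in Theorem~\ref{thm:exp}, we have only placed the exponent between $(2-\alpha)/(2-2\alpha)$ and $1/(1-\alpha)$. Finally, our lower bounds do not cover servers that idle deliberately or hold a packet until the next stage has room. It would be useful to know how little coordination of this kind restores linear age with bounded buffers.

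\end{document}
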